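# THE HAMILTONIAN INCLUSION FOR LIPSCHITZ DIFFERENTIAL INCLUSIONS WITH UNBOUNDED NONCONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Clarke's fully convexified Hamiltonian inclusion, with the limiting transversality condition, is necessary for a strong minimum when the velocity sets are closed, measurable in time and integrably Lipschitz in the state. No convexity, boundedness or condition on their convex hulls is required. This answers a question posed by Ioffe in 2002. Moreover, either the sharper partially convexified inclusion holds, or there is an abnormal adjoint arc orthogonal to all differences of velocities available along the minimizer.

## 1 Introduction

We consider the problem

$$\text{minimize } l(x(0),x(1))\quad\text{s.t.}\quad \dot x\in F(t,x),\quad (x(0),x(1))\in S, \tag{1}$$

in which the sets $F(t,x)\subset\mathbb R^n$ may be nonconvex and unbounded.

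Clarke [3] proved that a strong local minimizer satisfies the Hamiltonian inclusion if $F$ is Lipschitz and integrably bounded. Theorem 1 of Ioffe's note [7] admits unbounded values, provided their convex hulls near the optimal velocity are generated by bounded pieces. Problem 3 of [7] asks whether this structural assumption can be dropped when $F$ is Lipschitz.

We show that it can. Our Theorem 1 involves a radius which may be finite or infinite. An infinite radius gives the answer to Problem 3. A finite one recovers Ioffe's theorem when his radii are summable and not smaller than a multiple of the Lipschitz constant. In both cases the conclusion is sharper than that of [7].

An example in §8 shows that optimality in all bounded truncations of (1) does not imply the conclusion, so truncation cannot prove it. We prove instead a relaxation theorem that preserves the end point constraint. The main idea is to work near an admissible relaxed trajectory along which the mean dimension of the velocity sets is almost maximal.

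Sections 2 and 3 contain the assumptions and earlier work. The results are stated in §4 and proved in §§5–7. Section 8 contains the example and some remaining questions.

## 2 Notation and assumptions

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, $B$ for the closed unit ball, $B(x,r)=x+rB$ and $B(x,\infty)=\mathbb R^n$. The symbol conv means the *closed* convex hull. By $\partial$ and $N$ we denote the limiting subdifferential and normal cone. Thus $\partial f(x)$ consists of the limits of proximal subgradients at points $x_j\to x$ with $f(x_j)\to f(x)$. Their calculus, and the standard facts on measurable selections, are used as in [12]. Set

$$K(t,x)=\operatorname{conv}F(t,x),\qquad H(t,x,p)=\sup\{\langle p,v\rangle: v\in F(t,x)\},$$

and let $Y(t,x)$ be the linear span of $F(t,x)-F(t,x)$. A subscript $t$ means that $t$ is fixed.

Solutions of $\dot x\in K(t,x)$ in $W^{1,1}$ are called *relaxed trajectories*. A trajectory, relaxed or not, is *admissible* if

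$$\varphi(x):=d((x(0),x(1)),S)=0.$$

We write $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. Let $\tau$ be the topology on $W^{1,1}$ generated by the norms

$$[x]=\|x\|_\infty+\sum_i\Big|\int_0^1\langle q_i,\dot x\rangle\,dt\Big|,$$

where $\{q_i\}$ runs over the finite subsets of $L_\infty$. A strong local minimum, that is, one with respect to uniform convergence, is also a $\tau$-local minimum.

The assumptions refer to a fixed arc $x_*$.

($\mathbf A_1$) $l$ is Lipschitz near $(x_*(0),x_*(1))$.

($\mathbf A_2$) $S$ is closed.

($\mathbf A_3$) $F(\cdot,x)$ is measurable for each $x$, and each $F_t$ has closed graph.

($\mathbf L$) There are $\varepsilon>0$ and a summable $k\ge0$ such that, for almost every $t$ and all $x,x'\in B(x_*(t),\varepsilon)$,
$$F_t(x)\subset F_t(x')+k(t)|x-x'|B.$$

We also use a more general condition, which becomes (L) when $\rho\equiv\infty$.

($\mathbf L_\rho$) There are $\varepsilon>0$, a summable $k\geq 0$ and a measurable $\rho(t)\in(0,\infty]$ with $\rho\ge2\varepsilon k$ such that, for almost every $t$, all $x,x'\in B(x_*(t),\varepsilon)$ and $B_t=B(\dot x_*(t),\rho(t))$,
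$$F_t(x)\cap B_t\subset F_t(x')+k(t)|x-x'|B,\qquad K_t(x)\cap B_t=\operatorname{conv}(F_t(x)\cap B_t).$$

## 3 Hamiltonian conditions: earlier results

The conditions under discussion assert the existence of $\lambda\ge0$ and $p\in W^{1,1}$ such that

(a) $\lambda+\|p\|_\infty=1$;

(b) $(p(0),-p(1))\in\lambda\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1)))$;

(c) $\langle p(t),\dot x_*(t)\rangle=H(t,x_*(t),p(t))$ a.e.

In addition $p$ must satisfy an adjoint inclusion almost everywhere. The *partially* and *fully convexified Hamiltonian inclusions* are

$$-\dot p(t)\in\operatorname{conv}\{w:(w,\dot x_*(t))\in\partial H_t(x_*(t),p(t))\}, \tag{2}$$

$$(-\dot p(t),\dot x_*(t))\in\operatorname{conv}\partial H_t(x_*(t),p(t)). \tag{3}$$

Clearly (2) implies (3). The right side of (3) is Clarke's generalized gradient if $H_t$ is Lipschitz, and is contained in it if $H_t$ is lower semicontinuous. In our setting $H$ may take the value $+\infty$.

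We shall use two published results.

**Theorem A** ([6]; see also [7, §3], [13, Ch. 7]). *Assume $(A_1)$–$(A_3)$. Suppose there are $\varepsilon,\beta>0$ and a summable $k$ such that, for all $r>0$ and $x,x'\in B(x_*(t),\varepsilon)$,*

$$F_t(x)\cap B(\dot x_*(t),r)\subset F_t(x')+(k(t)+\beta r)|x-x'|B. \tag{4}$$

*If $x_*$ is a local minimum in (1) for the norm of $W^{1,1}$, then (a)–(c) hold together with the Euler–Lagrange inclusion*
$$\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Gr}F_t,(x_*,\dot x_*))\}.$$
*If $F$ is convex-valued, (2) holds as well.*

**Theorem B** (dualization; [11], [6]). *If $K_t$ is Lipschitz with closed convex values and $v\in K_t(x)$, then*
$$\operatorname{conv}\{w:(w,p)\in N(\operatorname{Gr}K_t,(x,v))\}\subset\operatorname{conv}\{-w:(w,v)\in\partial H_t(x,p)\}.$$

Clarke obtained (3) for bounded Lipschitz maps with convex values in [2]. In [3] he removed convexity, for strong minima, by means of Stegall's variational principle. Ioffe's theorem in [7] assumes (4) and

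$$K_t(x)\cap B(\dot x_*(t),\delta(t))=\operatorname{conv}\big(F_t(x)\cap B(\dot x_*(t),R(t))\big) \tag{5}$$

with finite positive $\delta(t)$ and $R(t)$. If (5) holds, it also holds with $R=\delta$. Hence (4) and (5) imply $(L_\rho)$, with $\rho=\delta$ and Lipschitz constant $k+\beta\delta$, whenever $\delta$ is summable and $\delta\ge ck$ for some $c>0$. The dependence of the radii on $t$ is not specified in [7], and we make no claim for arbitrary radii.

Vinter [14] showed that (3) can fail at a minimizer which is local only in the norm of $W^{1,1}$, and proved (2) under a normality assumption. Palladino and Vinter [10] related the failure of relaxation to abnormality of (3) for bounded inclusions. This kind of connection goes back to Warga [15].

The most recent Hamiltonian theorem we know of is Ioffe's [8]. It covers the necessary conditions of [3, 14] just mentioned, state constraints and a class of unbounded inclusions. To our knowledge that class is also singled out by an additional hypothesis, and the necessity of (3) under (L) alone has remained open. We have not been able to compare the hypotheses of [8] with ours in detail, and do not claim to contain that theorem.

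## 4 New results

**Theorem 1.** *Assume $(A_1)$–$(A_3)$ and (L), or more generally $(L_\rho)$. Let $x_*$ be a strong local minimum in (1), or just a $\tau$-local minimum. Then there are $\lambda\ge0$ and $p\in W^{1,1}$ satisfying (a)–(c), (3) and $|\dot p|\le4k|p|$. They can be chosen so that, in addition, one of the following holds:*

*(i) $p$ satisfies (2);*

*(ii) $\lambda=0$ and $p(t)\perp Y(t,x_*(t))$ for almost every $t$.*

**Corollary.** *Under the assumptions of Theorem 1, conditions (a)–(c) and (2) are necessary in each of the following cases:*

- *for $t$ in a set of positive measure, $F(t,x_*(t))$ lies in no hyperplane;*
- *(L) holds and, for almost every $t$, $Y(t,x)$ is independent of $x$ near $x_*(t)$.*

Call $p\not\equiv0$ an *abnormal arc for $x_*$* if it satisfies (c), (3) and (b) with $\lambda=0$. Most of the work lies in the next theorem.

**Theorem 2.** *Let $x_*$ be an admissible relaxed trajectory such that $d(\dot x_*(t),F(t,x_*(t)))$ is summable. Assume $(A_2)$, $(A_3)$ and (L). If there is no abnormal arc for $x_*$, then every $\tau$-neighborhood of $x_*$ contains an admissible trajectory of $F$.*

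**Normalization.** Under (L) we may simplify the data as follows. Translate so that $x_*\equiv0$. Extend $F_t$ from the ball $\varepsilon B$ to $\mathbb R^n$ by composing it with the projection onto that ball. Then take as the new time the normalized primitive of $1+k(t)+d(0,F(t,0))$. These operations affect neither $\tau$ nor the conclusions. So, until the last part of §7, we assume that for a constant $\kappa\geq1$

$$x_*\equiv0,\qquad 0\in K(t,0),\qquad d(0,F(t,0))\le\kappa,\qquad F_t\text{ is }\kappa\text{-Lipschitz on }\mathbb R^n.$$

Then $K_t$ is also $\kappa$-Lipschitz.

## 5 Passing to the limit in the Hamiltonian inclusion

Since $H_t$ need not be Lipschitz and velocities are unbounded, the stability of (3) requires proof.

First fix $t$ and omit it. The domain of $H(x,\cdot)$, the recession cone $\mathcal R$ of $K(x)$ and the subspace $\Lambda=\mathcal R\cap(-\mathcal R)$ do not depend on $x$. For $p$ in that domain, $H(\cdot,p)$ is $\kappa|p|$-Lipschitz. In particular, $H$ is lower semicontinuous. Let $P$ be the orthogonal projection onto $\Lambda^\perp$. We need three facts.

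**(H1)** If $(w,v)\in\operatorname{conv}\partial H(x,p)$, then $|w|\le\kappa|p|$, $v\in K(x)$ and $\langle p,v\rangle=H(x,p)$.

For proximal subgradients this follows by fixing one variable at a time. It is preserved by the limits defining $\partial H$ and by closed convex hulls.

**(H2)** If $v\in K(x)$ and $\langle p,v\rangle=H(x,p)$, then $(w,v)\in\partial H(x,p)$ for some $w$.

Indeed, $H(x',p')-\langle p',v\rangle+\kappa|p'||x'-x|$ is nonnegative and vanishes at $(x,p)$. The subgradients of its last term at $(x,p)$ have zero second component, so the sum rule applies.

**(H3)** If $(w,v)\in\partial H(x,p)$, then $(w,Pv)\in\partial H(x,p)$.

This holds because $H(x,p)=+\infty$ for $p\notin\Lambda^\perp$.

**Lemma 1.** *Suppose $H(0,p)=0$ and $(\bar w,0)\notin\operatorname{conv}\partial H(0,p)$. Then there are $\xi,\hat q\in\mathbb Q^n$ and a positive integer $m$ such that*

$$\langle P\hat q,v\rangle\le m\quad\text{if } v\in K(x),\ |x|\le1, \tag{6}$$

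$$\langle\xi,w-\bar w\rangle+\langle P\hat q,v\rangle\le-\tfrac1m\quad\text{if }(w,v)\in\partial H(x,p'),\ |x|\le\tfrac1m,\ |p'-p|\le\tfrac1m. \tag{7}$$

**Proof.** The cone $\mathcal R_0=\mathcal R\cap\Lambda^\perp$ is pointed. Call $q\in\Lambda^\perp$ *coercive* if $\langle q,r\rangle<0$ for all $r\in\mathcal R_0\setminus\{0\}$. Coercive vectors form a nonempty open subset of $\Lambda^\perp$, and they have the following property.

$(*)$ If $q_j\to q$ with $q$ coercive, $|x_j|\le1$, $v_j\in K(x_j)\cap\Lambda^\perp$ and $\langle q_j,v_j\rangle$ is bounded below, then $(v_j)$ is bounded.

Otherwise a subsequence of $v_j/|v_j|$ would converge to some $r\in\mathcal R_0\setminus\{0\}$ with $\langle q,r\rangle\ge0$. By $(*)$, a coercive $q$ is bounded above on $K(x)$, uniformly for $|x|\le1$.

By separation there are $\xi,q$ and $\gamma>0$ with

$$\langle\xi,w-\bar w\rangle+\langle q,v\rangle\le-\gamma\quad\text{on }\partial H(0,p). \tag{8}$$

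We claim that $q$ can be taken coercive. Let $r\in\mathcal R$ satisfy $\langle p,r\rangle=0$. Applying (H2) and (H1) to $v=sr$ and letting $s\to\infty$ gives $\langle q,r\rangle\le0$. In particular $q\in\Lambda^\perp$.

Add to $q$ a small positive multiple of a coercive vector. Then (8) persists with a smaller $\gamma$, and $q$ is strictly negative on the nonzero elements of $\mathcal R_0\cap p^\perp$. Since $p$ is nonpositive on $\mathcal R_0$, compactness of the unit sphere shows that $q+sp$ is coercive for large $s$. By (H1), adding $sp$ to $q$ does not change (8). This proves the claim.

Next, for some $m$, (7) holds with $(\xi,P\hat q)$ replaced by any pair in $\mathbb R^n\times\Lambda^\perp$ close enough to $(\xi,q)$. If not, there are $(\xi_j,q_j)\to(\xi,q)$ in that space, $(x_j,p_j)\to(0,p)$ and $(w_j,v_j)\in\partial H(x_j,p_j)$ with
$$\langle\xi_j,w_j-\bar w\rangle+\langle q_j,v_j\rangle>-1/j.$$
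By (H3) we may take $v_j\in\Lambda^\perp$. By (H1) and $(*)$ we may assume $(w_j,v_j)\to(w,v)$. Then
$$H(x_j,p_j)=\langle p_j,v_j\rangle\to\langle p,v\rangle\le H(0,p).$$
Lower semicontinuity gives $H(x_j,p_j)\to H(0,p)$. Hence $(w,v)\in\partial H(0,p)$, contrary to (8).

Finally choose rational vectors so that $(\xi,P\hat q)$ is such a nearby pair with $P\hat q$ coercive, and increase $m$ to obtain (6). ∎

**Lemma 2.** *Let $(y_\nu,p_\nu,p'_\nu)$ be a net such that $y_\nu\to0$ in $\tau$, $(p_\nu)$ is bounded and converges weakly to $p$ in $W^{1,2}$, and $\|p'_\nu-p_\nu\|_2\to0$. Suppose that the functions $\langle p'_\nu,\dot y_\nu\rangle$ are summable and*
$$(-\dot p_\nu,\dot y_\nu)\in\operatorname{conv}\partial H_t(y_\nu,p'_\nu)\ \text{ a.e.},\qquad \limsup_\nu\int_0^1\langle p'_\nu,\dot y_\nu\rangle\,dt\le0.$$
*Then $p$ satisfies (c) and (3) with $x_*=0$.*

**Proof.** Note that $p_\nu\to p$ uniformly, so $p'_\nu\to p$ in $L_2$. If $v$ is a bounded measurable selection of $K(t,0)$, then (H1) gives
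$$\langle p'_\nu,v\rangle\le\langle p'_\nu,\dot y_\nu\rangle+\kappa|y_\nu||p'_\nu|.$$
Hence $\int\langle p,v\rangle\le0$. As $v$ can be replaced by zero on any measurable set, $H(t,0,p(t))=0$ a.e. This is (c).

Suppose (3) fails on a set which is not null. By Lemma 1 and countability, a single triple $(\xi,\hat q,m)$ satisfies (6) and (7), with $p=p(t)$ and $\bar w=-\dot p(t)$, for all $t$ in a set $T$ of positive outer measure. The projection $P(t)$ is measurable, since $\mathcal R(t)=\bigcap_j j^{-1}K(t,0)$.

Let $\chi_\nu$ be the characteristic function of $\{|p'_\nu-p|>1/m\}$. Inequality (7) passes to closed convex hulls. So, once $\|y_\nu\|_\infty\le1/m$, we have almost everywhere on $T$

$$\langle\xi,\dot p-\dot p_\nu\rangle+\langle P(t)\hat q,\dot y_\nu\rangle\le-\frac1m+\big(m+1+|\xi||\dot p-\dot p_\nu|\big)\chi_\nu .$$

Both sides are measurable, so this holds almost everywhere on a measurable hull $\hat T$ of $T$. Integrate over $\hat T$. The left side tends to zero by weak convergence and $\tau$-convergence. The right side tends to $-|\hat T|/m$, because $\|\chi_\nu\|_2\to0$. This is a contradiction. ∎

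The next lemma corrects the end points of a relaxed trajectory. Its constant does not depend on the size of the velocity.

**Lemma 3.** *Under the assumptions of Theorem 2, there are $C\ge1$ and a $\tau$-neighborhood $U$ of zero with the following property. For each relaxed trajectory $z\in U\cap W^{1,2}$ there is an admissible relaxed trajectory*

$$\tilde z=(1-a)z+h,\qquad 0\le a\le C\varphi(z),\qquad |h(0)|+\|\dot h\|_2\le C\varphi(z). \tag{9}$$

**Proof.** Suppose not. For each pair $\nu=(j,U)$ with $j\ge2$, choose a relaxed trajectory $z\in U\cap W^{1,2}$ with $\|z\|_\infty<j^{-2}$ for which (9) is impossible with $C=j$. These arcs form a net which $\tau$-converges to zero. We omit the index $\nu$.

We have $0<\varphi(z)\le\sqrt2j^{-2}$. Put $\mu=4/(j^2\varphi(z))$ and minimize

$$\varphi(y)+\frac\mu2\big(a^2+|h(0)|^2+\|\dot h\|_2^2\big),\qquad h=y-(1-a)z,$$

over $a\in[0,1]$ and relaxed trajectories $y\in W^{1,2}$. The relaxed trajectories form a weakly sequentially closed set, so a minimizer $(a,y)$ exists. Comparison with $(0,z)$ shows that $a$ and $|h(0)|+\|\dot h\|_2$ are at most $j\varphi(z)$. Therefore $\varphi(y)>0$ by the choice of $z$. Also $a<1$, $y\to0$ in $\tau$, and

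$$\mu a,\quad \mu|h(0)|,\quad \mu\|\dot h\|_2\ \le\ 4/j. \tag{10}$$

Fix $a$, and represent the integral term by an additional state with velocity set
$$\{(v,s):v\in K(t,x),\ s\ge\tfrac\mu2|v-(1-a)\dot z(t)|^2\}.$$
Near the minimizer this map satisfies (4), with constant $\kappa+\mu\kappa(|\dot h(t)|+\kappa+r)$. Apply Theorem A. The problem has no end point constraints, so the cost multiplier is nonzero and we take it to be one. The costate of the new variable is then $-1$. With $p'=p-\mu\dot h$ we obtain

$$\dot p\in\operatorname{conv}\{w:(w,p')\in N(\operatorname{Gr}K_t,(y,\dot y))\},$$
$$(p(0)-\mu h(0),-p(1))\in\partial d(\cdot,S)(y(0),y(1)).$$

As $\varphi(y)>0$, the last vector is a unit normal to $S$ at a point nearest to $(y(0),y(1))$. By Theorem B,
$$(-\dot p,\dot y)\in\operatorname{conv}\partial H_t(y,p').$$
Thus $|\dot p|\le\kappa(|p|+\mu|\dot h|)$, and the arcs $p$ are bounded in $W^{1,2}$.

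Now fix $y$ and increase $a$. Minimality gives
$$a+\langle h(0),z(0)\rangle+\int\langle\dot h,\dot z\rangle\ge0.$$
Multiplying by $\mu$ and using (10), we get $\int\langle p',\dot z\rangle\le\int\langle p,\dot z\rangle+8/j$. The right side tends to zero, as integration by parts shows. Since $\dot y=(1-a)\dot z+\dot h$ and $\|\dot h\|_2\to0$, it follows that $\limsup\int\langle p',\dot y\rangle\le0$.

Take a weakly convergent subnet of the arcs $p$. Its limit satisfies (c) and (3) by Lemma 2, and for this limit $(p(0),-p(1))$ is a unit vector in $N(S,(0,0))$. So it is an abnormal arc, a contradiction. ∎

## 6 Relaxation with end point constraints: proof of Theorem 2

We use three classical facts.

**Filippov's theorem** ([4]; [1, §10.4]). Let $G$ be measurable in $t$ and $\kappa$-Lipschitz in $x$, with nonempty closed values. Let $y\in W^{1,1}$, and let $u(t)\in G(t,y(t))$ be summable with $\sup_t|\int_0^t(u-\dot y)|\le\sigma$. Then $G$ has a trajectory $z$ with

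$$z(0)=y(0),\qquad\|z-y\|_\infty\le e^\kappa\sigma,\qquad\|\dot z-u\|_\infty\le\kappa e^\kappa\sigma. \tag{11}$$

This is the usual statement applied to the arc $y(0)+\int_0^tu$.

**Lyapunov's theorem**, applied on each interval of a fine partition. For a summable vector function $\psi$, $a\in[0,1]$ and $\sigma>0$, there is a measurable set $A$ with
$$\int_A\psi=a\int_0^1\psi,\qquad\sup_t\Big|\int_0^t(1_A-a)\psi\Big|\le\sigma.$$
The same holds for partitions into finitely many sets with prescribed weights.

**Convexification of selections** ([5, Theorem 1.5]). If a measurable closed-valued map has a summable selection, then every summable selection of its closed convex hull is an $L_1$-limit of finite convex combinations of summable selections of the map itself.

We also use twice the following iteration of Lyusternik–Graves type. Let $\Delta$ be a seminorm, possibly extended-valued, which is lower semicontinuous on $W^{1,1}$. Let $z_0\in W^{1,2}$ be a trajectory of $G$. Suppose every trajectory $z\in W^{1,2}$ with $\Delta(z-z_0)\le2c\varphi(z_0)$ and $\varphi(z)\le\varphi(z_0)$ has a *successor*, that is, a trajectory $z'\in W^{1,2}$ with

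$$\varphi(z')\le\tfrac12\varphi(z),\qquad\Delta(z'-z)\le c\varphi(z),\qquad\|z'-z\|_{1,1}\le c(1+\|z\|_{1,1})\varphi(z). \tag{12}$$

Then successors can be taken indefinitely. Their $W^{1,1}$-norms are bounded, because $\prod_j(1+c2^{-j}\varphi(z_0))<\infty$, so they form a Cauchy sequence. The limit $z$ is an admissible trajectory of $G$ with $\Delta(z-z_0)\le2c\varphi(z_0)$.

**Step 1. A trajectory of almost maximal dimension.** Take $C$ and $U$ from Lemma 3. It suffices to find an admissible trajectory of $F$ in a given neighborhood $V=\{z:[z]<r_0\}\subset U$, where $r_0<1$ is so small that $C\varphi\le1/2$ on $V$. For $z\in V$ the arc (9) satisfies

$$\|\tilde z-z\|_\infty\le2C\varphi(z),\qquad[\tilde z-z]\le c\varphi(z),\qquad\|\tilde z-z\|_{1,1}\le C(1+\|z\|_{1,1})\varphi(z). \tag{13}$$

Here and below, $c$ denotes constants independent of $z$. Define $C_1$ and $\eta$ by

$$C_1=(4\kappa+1)C,\qquad(\sqrt{n+2}+5)\,C_1e^\kappa\eta=\tfrac12 .$$

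Let $Z$ be the set of admissible relaxed trajectories in $V$. It contains zero. Put
$$D(z)=\int_0^1\dim Y(t,z(t))\,dt,$$
and choose $y\in Z$ with

$$D(y)>\sup_ZD-\eta^2. \tag{14}$$

Let $d(t)=\dim Y(t,y(t))$. From a Castaing representation of $F(t,y(t))$ select measurable, affinely independent points $v_0(t),\dots,v_{d(t)}(t)$. Choose $M\ge1$ so that, outside a set of measure less than $\eta^2$,
$$|v_i(t)|\le M,\qquad\sum_{i\ge1}|\beta_i|\le M\Big|\sum_{i\ge1}\beta_i(v_i(t)-v_0(t))\Big|\quad\text{for all real }\beta_i.$$

Put $\gamma=\eta/(8M)$, and divide $[0,1]$ into finitely many intervals of length at most $(\eta/7M^2)^2$. Up to a null set, split the set where the last inequalities hold into finitely many *cells* $Q_j$ of positive measure such that:

- each cell lies in one of these intervals;
- $d(t)$ equals a constant $d_j$ on $Q_j$;
- $|v_i(t)-v_{ji}|\le\gamma$ on $Q_j$, where $v_{ji}=v_i(t_j)$ for some fixed $t_j\in Q_j$.

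Since $4\gamma\le1/(2M)$, any points $\tilde v_i$ with $|\tilde v_i-v_{ji}|\le2\gamma$, $0\le i\le d_j$, satisfy

$$\sum_{i\ge1}|\beta_i|\le2M\Big|\sum_{i\ge1}\beta_i(\tilde v_i-\tilde v_0)\Big|. \tag{15}$$

Finally, fix $r>0$ such that $3\kappa r\le\gamma$ and $\{z:[z-y]\le3r\}\subset V$.

**Step 2. A reserve of velocities in each cell.** Choose disjoint sets $E_{ji}\subset Q_j$, $0\le i\le d_j$, of positive measure. Let $E$ be their union and $\alpha=|E|$. We claim that, for small $\alpha$, there is $y_1\in Z$ with

$$[y_1-y]\le r,\qquad\dot y_1\in F(t,y_1)\ \text{ and }\ |\dot y_1-v_{ji}|\le2\gamma\ \text{ a.e. on }E_{ji}. \tag{16}$$

Let $G=F$ on $E$ and $G=K$ elsewhere, and put $\Delta(z)=[z]+\|\dot z\|_{L_\infty(E)}$. Consider a trajectory $z\in W^{1,2}$ of $G$ such that

$$[z-y]\le r,\qquad|\dot z(t)-v_i(t)|\le\gamma\ \text{ on each }E_{ji}. \tag{17}$$

Take $\tilde z$ from (9). Off $E$ put $u=\dot{\tilde z}$. On $E$ select $u\in F(t,\tilde z)$ with $|u-\dot z|\le2\kappa C\varphi(z)$. As $|\dot z|\le M+1$ on $E$,
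$$\|u-\dot{\tilde z}\|_1\le\int_E\big(|u-\dot z|+a|\dot z|+|\dot h|\big)\le C\big((2\kappa+M+1)\alpha+\sqrt\alpha\big)\varphi(z).$$
For small $\alpha$ this is at most $\frac12e^{-\kappa}\varphi(z)$. Since $\tilde z$ is admissible, (11) and (13) give a successor of $z$, with $c$ in (12) independent of $E$.

To start the iteration, put $u_0=v_i(t)$ on $E_{ji}$. Off $E$, put $u_0=\dot y$ where $|\dot y|\le1/\alpha$, and elsewhere take a selection of $F(t,y(t))$ of norm at most $2\kappa$. Then $u_0$ is bounded and $\|u_0-\dot y\|_1\to0$ as $\alpha\to0$. By (11) we get Lipschitz trajectories $z_0$ of $G$ for which $[z_0-y]$, $\|\dot z_0-u_0\|_\infty$ and $\varphi(z_0)$ tend to zero.

For small $\alpha$, all iterates and their limit $y_1$ therefore satisfy (17). This proves (16). From now on $E$ and $y_1$ are fixed, and $m=\min|E_{ji}|$.

**Step 3. Successors for trajectories of $F$.** Now take $G=F$ and $\Delta(z)=[z]+\int_E|\dot z|$. Let $z\in W^{1,2}$ be a trajectory of $F$ with

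$$\Delta(z-y_1)\le\min\{r,\gamma m/2\}. \tag{18}$$

We construct a successor whenever $\varphi=\varphi(z)$ is below a threshold independent of $z$. By (16), (18) and Chebyshev's inequality, each set
$$E'_{ji}=\{t\in E_{ji}:|\dot z(t)-v_{ji}|\le3\gamma\}$$
has measure at least $m/2$.

Take $\tilde z$ from (9). For small $\varphi$ we have $[\tilde z-y]\le3r$, so $\tilde z\in Z$. On $Q_j$ select $\tilde v_i(t)\in F(t,\tilde z(t))$ with $|\tilde v_i-v_{ji}|\le2\gamma$. By (15), $\dim Y(t,\tilde z(t))\ge d_j$ on $Q_j$. Let $\Gamma$ be the subset of $Q=\bigcup Q_j$ on which equality holds. By (14),
$$\eta^2>D(\tilde z)-D(y)\ge|Q\setminus\Gamma|-n\eta^2 .$$
Hence

$$|[0,1]\setminus\Gamma|\le(n+2)\eta^2. \tag{19}$$

Select $f(t),g(t)\in F(t,\tilde z(t))$ with $|f-\dot z|\le2\kappa C\varphi$ and $|g|\le2\kappa$. We may assume $2\kappa C\varphi\le\gamma$. Write

$$\dot{\tilde z}=(1-a)f+ag+\delta,\qquad\delta=(1-a)(\dot z-f)+\dot h-ag.$$

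Then $\|\delta\|_2\le C_1\varphi$. Moreover $\delta(t)\in Y(t,\tilde z(t))$, since it is a difference of two points of $K(t,\tilde z(t))$. On $\Gamma$ the vectors $\tilde v_i-\tilde v_0$ form a basis of this space, so there
$$\delta=\sum_{i\ge1}\beta_i(t)(\tilde v_i-\tilde v_0),\qquad\sum_i|\beta_i|\le2M|\delta|.$$
Put $\beta_i=0$ off $\Gamma$ and $s_{ji}=\int_{Q_j}\beta_i$. For small $\varphi$ we have $\sum|s_{ji}|\le2MC_1\varphi\le m/4$.

We now imitate $\dot{\tilde z}$ by a selection of $F(t,\tilde z(t))$. First apply Lyapunov's theorem, with weight $a$ and $\sigma=\eta\varphi$, to the function with components
$$g-f,\qquad|g-f|,\qquad1_E|g-f|,\qquad\langle q_i,g-f\rangle,\qquad1_{E'_{ji}},$$
where the $q_i$ are the functions defining $[\cdot]$. (If $\varphi=0$, then $z$ is its own successor.) Let $u_1=g$ on the resulting set $A$ and $u_1=f$ elsewhere. As $a\le1/2$, each set $E'_{ji}\setminus A$ has measure at least $m/4$.

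To account for $\delta$, change $u_1$ on pairwise disjoint sets as follows, for each $j$ and each $i\ge1$:

- if $s_{ji}>0$, replace $f$ by $\tilde v_i$ on a subset of $E'_{j0}\setminus A$ of measure $s_{ji}$;
- if $s_{ji}<0$, replace $f$ by $\tilde v_0$ on a subset of $E'_{ji}\setminus A$ of measure $|s_{ji}|$.

Call the resulting selection $u$. It belongs to $L_2$. On $E'_{ji}$ we have $|f-v_{ji}|\le4\gamma$. So each replacement changes the integral by $s_{ji}(v_{ji}-v_{j0})$, with error at most $6\gamma|s_{ji}|$. Also, $\int_{Q_j\cap\Gamma}\delta$ differs from $\sum_is_{ji}(v_{ji}-v_{j0})$ by at most $4\gamma\sum_i\int_{Q_j}|\beta_i|$. Consequently

$$\Big|\int_{Q_j}(u-u_1-1_\Gamma\delta)\Big|\le3\eta\int_{Q_j}|\delta|,\qquad\int_{Q_j}|u-u_1|\le6M^2\int_{Q_j}|\delta|. \tag{20}$$

We have $u-\dot{\tilde z}=(1_A-a)(g-f)+(u-u_1-\delta)$. Let $t$ lie in the interval $I$ of the partition from Step 1. Use the first estimate in (20) on the cells in earlier intervals, and the second on the cells in $I$. By (19) and the Cauchy–Schwarz inequality,

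$$\begin{aligned}\Big|\int_0^t(u-\dot{\tilde z})\Big|&\le\eta\varphi+\int_{[0,1]\setminus\Gamma}|\delta|+3\eta\|\delta\|_1+7M^2\int_I|\delta|\\&\le(\sqrt{n+2}+5)\,C_1\eta\varphi=\tfrac12e^{-\kappa}\varphi.\end{aligned}$$

Thus (11) gives a trajectory $z'\in W^{1,2}$ of $F$ with $z'(0)=\tilde z(0)$, $\|z'-\tilde z\|_\infty\le\varphi/2$ and $\|\dot z'-u\|_\infty\le\kappa\varphi/2$. In particular $\varphi(z')\le\varphi/2$ and $\|z'-z\|_\infty\le(2C+1)\varphi$.

It remains to check the other two inequalities in (12). In the identity
$$\dot z'-\dot z=(\dot z'-u)+(u-u_1)+(f-\dot z)+1_A(g-f),$$
the first three terms have $L_1$-norm at most $c\varphi$. For the last term, the choice of $A$ gives
$$\int_A|g-f|=a\|g-f\|_1\le c(1+\|\dot z\|_1)\varphi,\qquad\int_{A\cap E}|g-f|=a\int_E|g-f|\le c\varphi,$$
$$\Big|\int_A\langle q_i,g-f\rangle\Big|=a\Big|\int_0^1\langle q_i,g-f\rangle\Big|\le c\varphi.$$
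The second bound uses (18), and the third uses $[z]<1$. So $z'$ is a successor. Neither $c$ nor the threshold for $\varphi$ depends on $\|\dot z\|_1$.

**Step 4. Conclusion.** Off $E$, approximate $\dot y_1$ in $L_1$ by finite convex combinations of selections of $F(t,y_1(t))$. These selections can be taken bounded, since a bounded selection exists. By Lyapunov's theorem, replace each combination by a single selection with almost the same primitive and the same integrals against the $q_i$. On $E$ keep $\dot y_1$, which is already a bounded selection there.

By (11) we obtain Lipschitz trajectories $z_0$ of $F$ with $\Delta(z_0-y_1)$, and hence $\varphi(z_0)$, arbitrarily small. Their velocities may be very large, but this does not affect the constants of Step 3. Starting from a sufficiently close $z_0$, all iterates therefore satisfy (18). Their limit $z$ is an admissible trajectory of $F$ with $[z-y]\le2r$, so $z\in V$. ∎

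## 7 Proof of Theorem 1 and the corollary

**The case (L).** We use the normalization of §4, with $0\in F(t,0)$. Choose a measurable $b_0(t)$ in the relative interior of $K(t,0)$ with $|b_0|\le1$. For instance, take a suitable positive multiple of the barycenter of a maximal affinely independent subset.

Let $b(t,x)$ be the Steiner point of
$$K(t,x)\cap B\big(b_0(t),2d(b_0(t),K(t,x))\big).$$
This is a selection of $K$ with $b(t,0)=b_0(t)$. It is measurable in $t$, and Lipschitz in $x$ with a constant depending only on $n$ and $\kappa$ [1, §§9.4–9.5].

Introduce a scalar state $\alpha$, put $\theta(\alpha)=\min\{\max\{\alpha,0\},1/2\}$, and consider the problem

$$\begin{array}{ll}\text{minimize}&\max\{l(x(0),x(1))-l(0,0),\ -\alpha(0)\},\\ \text{s.t.}&\dot x\in(1-\theta(\alpha))K(t,x)+\theta(\alpha)b(t,x),\quad\dot\alpha=0,\\&(x(0),x(1))\in S.\end{array} \tag{21}$$

Its velocity map is convex-valued. It satisfies (4) about $(0,0)$, because $|(1-\theta)u+\theta b|\le r$ implies $|u|\le2r+|b|$. There are two possibilities.

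*Case 1: $(0,0)$ is a local minimum in (21) for the norm of $W^{1,1}$.* Theorem A and the subdifferential rule for a maximum give $\lambda,\lambda'\ge0$ and a costate $(p,\pi)$, not all zero. They satisfy (b), (c), $\pi(0)=-\lambda'$, $\pi(1)=0$ and the partially convexified inclusion for
$$\hat H_t=(1-\theta(\alpha))H_t(x,p)+\theta(\alpha)\langle p,b(t,x)\rangle.$$

Fix $t$. Take a limiting subgradient of $\hat H_t$ at $(0,0,p(t))$ whose components in $(x,\alpha,p)$ are $(w,\omega,0)$. It is a limit of proximal subgradients $(w_j,\omega_j,v_j)$ at points $(x_j,\alpha_j,p_j)$ along which $\hat H_t\to0$. Hence $H_t(x_j,p_j)\to0=H_t(0,p(t))$.

Put $\theta_j=\theta(\alpha_j)$. Fixing $\alpha$ and using the sum rule, and then fixing $(x,p)$, we get
$$(w_j,v_j)\in(1-\theta_j)\partial H_t(x_j,p_j)+c\theta_jB,\qquad|\omega_j|\le|\langle p_j,b(t,x_j)\rangle-H_t(x_j,p_j)|.$$
In the limit, $(w,0)\in\partial H_t(0,p(t))$ and $|\omega|\le|p(t)|$. Thus $p$ satisfies (2), and $|\dot\pi|\le|p|$.

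If $\lambda$ and $p$ were both zero, then $\pi$ and $\lambda'$ would be zero too. So we can normalize $(\lambda,p)$ to satisfy (a), and (i) holds.

*Case 2: $(0,0)$ is not such a minimum.* Then there are admissible pairs $(y_j,\alpha_j)\to(0,0)$ in $W^{1,1}$ with $\alpha_j>0$ and $l(y_j(0),y_j(1))<l(0,0)$. Each $y_j$ is an admissible relaxed trajectory of (1). Since zero is a $\tau$-local minimum, for large $j$ some $\tau$-neighborhood of $y_j$ contains no admissible trajectory of $F$.

By Theorem 2 there is an abnormal arc $p_j$ for $y_j$, which we normalize by $\|p_j\|_\infty=1$. As $|\dot p_j|\le\kappa$, we may assume that $p_j\to p$ uniformly and weakly in $W^{1,2}$. By Lemma 2 and the closedness of the graph of $N(S,\cdot)$, the arc $p$ is abnormal for zero.

The velocity $\dot y_j$ maximizes $\langle p_j,\cdot\rangle$ on $K(t,y_j)$. It is a convex combination of points of this set in which $b(t,y_j)$ has positive weight. Therefore
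$$\langle p_j,b(t,y_j)\rangle=H(t,y_j,p_j)\ge-\kappa|y_j|.$$
In the limit, $\langle p,b_0\rangle\ge0=H(t,0,p)$. A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. Hence (ii) holds.

In both cases (H1) gives $|\dot p|\le k|p|$ in the original time scale.

**The case $(L_\rho)$.** Translate so that $x_*=0$, and put $F^0_t(x)=F_t(x)\cap B_t$. Let $H^0$ be the Hamiltonian of $F^0$. Only the times with $\rho=\rho(t)<\infty$ need attention, and we omit $t$.

First, $F^0$ satisfies (L) with constant $4k$. Let $v\in F^0(x)$, and choose $v'\in F(x')$ with $|v-v'|\le k|x-x'|$. If $|v'|\le\rho$ there is nothing to prove. Otherwise take $v_0\in F(x')$ with $|v_0|\le k\varepsilon\le\rho/2$. The segment $[v',v_0]$ meets the sphere of radius $\rho$ at a point $v''$, and
$$|v''-v'|\le\frac{|v'|-\rho}{|v'|-\rho/2}\,\big(|v'|+\rho/2\big)\le3k|x-x'|.$$
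The point $v''$ is an extreme point of $K(x')\cap\rho B=\operatorname{conv}F^0(x')$. It therefore belongs to the compact set $F^0(x')$.

So the case already proved applies to $F^0$. If $H^0(0,p)=0$, then $H(0,p)=0$ by convexity. Also $K(0)$ and $K(0)\cap\rho B$ have the same affine hull. It remains to show that

$$\partial H^0(0,p)\subset\partial H(0,p)\quad\text{when }H^0(0,p)=0. \tag{22}$$

Let $(w,v)$ be a proximal subgradient of $H^0$ at $(x,p')$, with $|x|<\varepsilon$. Then $v$ maximizes $\langle p',\cdot\rangle$ on $K(x)\cap\rho B$. Since $K(x)$ meets the interior of the ball, $p'=p''+sv$, where $p''$ is normal to $K(x)$ at $v$, $s\ge0$, and $s=0$ unless $|v|=\rho$. For all $x'$ near $x$ and all $q$,
$$H(x',q)\ge H^0(x',q+sv)-s\rho^2,$$
with equality at $(x,p'')$. Thus $(w,v)$ is a proximal subgradient of $H$ at $(x,p'')$. Moreover,
$$s\rho^2=H^0(x,p')-H(x,p'')\le H^0(x,p')+k|x|(|p'|+s\rho).$$
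If $(x,p')\to(0,p)$ and $H^0(x,p')\to0$, this forces $s\to0$. Then $p''\to p$ and $H(x,p'')\to0$, which proves (22). ∎

**Proof of the corollary.** We need only consider alternative (ii). There $p$ vanishes nowhere, because $|\dot p|\le4k|p|$. So (ii) is impossible in the first case.

In the second case, fix $t$, translate as before, and let $p\perp Y$. Near zero, $\langle p,\cdot\rangle$ has a constant value $\psi(x)$ on $F(x)$, and
$$H(x,p+q)=\psi(x)+H(x,q).$$
When finite, the last term is $k|q|$-Lipschitz in $x$. Hence $(w,v)\in\partial H(0,p)$ implies $w\in\partial\psi(0)$.

Conversely, let $w_j\to w$ be proximal subgradients of $\psi$ at points $x_j\to0$. Choose $v_j\in F(x_j)$ with $v_j\to0$. The inequality
$$H(x,p+q)\ge\psi(x)+\langle q,v_j\rangle-k|q||x-x_j|$$
shows that $(w_j,v_j)$ is a proximal subgradient of $H$ at $(x_j,p)$. So $(w,0)\in\partial H(0,p)$. It follows that (3) implies (2). ∎

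## 8 Discussion and open problems

The following example shows what Theorem 1 adds to the Euler–Lagrange conditions and to the bounded theory. In $\mathbb R^3$ let
$$F(x)=\{(0,0,-|x_2|)\}\cup\{(\pm j,0,-1/j):j=1,2,\dots\}.$$
Minimize $\frac12x_2(0)-x_3(1)$ subject to $x_1(0)=x_1(1)=x_3(0)=0$, and consider $x_*=0$. Condition (L) holds. For $|x_2|\le1$ we have $K(x)=\mathbb R\times\{0\}\times[-1,0]$. No bounded part of $F(x)$ generates this set near zero, so (5) fails.

If $\|\dot x\|_1\le1/2$, the velocity $(0,0,-|x_2|)$ is used at least half of the time, and the cost is nonnegative. Thus $x_*$ is a local minimum for the norm of $W^{1,1}$, and it satisfies the Euler–Lagrange conditions. The cost is also nonnegative if $|\dot x|\le R$ and $|x_2|\le1/R$. Thus $x_*$ is a strong local minimum for every truncation $F\cap RB$, and it satisfies Clarke's conditions for each of them.

For $F$ itself, $H$ is locally independent of $x$, so (3) makes $p$ constant. Condition (b) gives $p_2(0)=\lambda/2$, $p_2(1)=0$ and $p_3(1)=\lambda$, while (c) gives $p_1=0$. All multipliers vanish, and Theorem 1 shows that $x_*$ is not a strong local minimum. The example also shows that the theorem fails for the bounded strong minimum of [9] (see [7, §5]) and for the norm topology of $W^{1,1}$.

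Our argument leaves two questions open.

**Problem 1.** *For unbounded $F$ satisfying (L), can alternative (ii) be omitted from Theorem 1?*

By the corollary, a counterexample would need velocity sets which lie in hyperplanes along $x_*$ and whose affine hulls change direction or dimension with the state.

**Problem 2.** *Is (3) necessary for a strong minimum under $(A_1)$–$(A_3)$ and (4) alone?*

Step 3 of §6 uses one Lipschitz constant for all velocities, including the very large ones that may appear in Step 4. Condition (4) provides no such constant.
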